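# Doubly Logarithmic Bounds for the Evacuation Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the evacuation path problem of Kamiyama, Katoh and Takizawa, the supplies of $k$ sources must reach the single sink of a directed dynamic network as early as possible, and each source may use only one path. Standard rounding methods give approximation ratios that are nearly logarithmic. We present a deterministic $O(\log\log k/\log\log\log k)$-approximation algorithm for arbitrary capacities, transit times and supplies. We also determine the worst-case cost of the single-path rule. Let $T$ be the optimal evacuation time when supplies may be split, and let $\sigma$ be the largest supply divided by the smallest capacity. (i) Single paths always achieve time $O(T+\sigma\log\log k)$, and the factor $\log\log k$ in this bound is best possible. (ii) The worst-case ratio of the best single-path time to $\max\{T,\sigma\}$ is $\Theta(\log\log k/\log\log\log k)$. Finally, we prove that the problem has no constant-factor approximation algorithm unless $\mathcal P=\mathcal{NP}$.

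**Index Terms**—Dynamic network flow, Evacuation problem, Unsplittable flow, Approximation algorithm

## I. INTRODUCTION

After the Tohoku earthquake of March 2011, the residents of many coastal towns had less than an hour to reach high ground. A plan for such an event must be fast, and it must be simple enough to announce. The usual model is a *dynamic network*. Its vertices hold supplies of people, its arcs have capacities and transit times, and a sink represents the safe place. The *evacuation problem* is to bring everybody to the sink in minimum time. It can be solved with the time-expanded network of Ford and Fulkerson [5], and in polynomial time by the algorithm of Hoppe and Tardos [8].

An optimal solution may scatter the occupants of one building over many routes. For this reason Kamiyama, Katoh and Takizawa [9] introduced the *evacuation path problem*, in which each vertex is assigned one path. They proved that it is $\mathcal{NP}$-hard, proposed approximation as the next step, and showed that the greedy algorithm has ratio $\Omega(n)$ on networks with $n$ vertices. Golin, Khodabande and Qin [7] later proved that a ratio of $3/2-\varepsilon$ is $\mathcal{NP}$-hard to achieve.

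The difficulty is to control the load of every arc and the length of every path at once. Without lengths, the theorem of Dinitz, Garg and Goemans [3] rounds a single-sink flow to single paths and adds at most the largest supply to each load. Skutella [14] and, recently, Kumar and Swamy [11] also control the total cost. This bounds the average length of the paths, whereas the evacuation time depends on the longest one. Srinivasan and Teo [15] obtain a constant ratio for unit packets when every arc has unit capacity and takes one step. For general data, the best guarantees we know of come from standard arguments. Randomized rounding [12] gives $O(\log m/\log\log m)$ for $m$ arcs. Repeating a cost-preserving rounding on the sources with long paths gives $O(\log k)$ for $k$ sources.

We consider two questions. Write $\rho(k)=\log\log k/\log\log\log k$.

- i. *How well can single paths be chosen?* We give a deterministic $O(\rho(k))$-approximation algorithm for all single-sink networks (Theorem 2). This is an exponential improvement on the ratios above. No constant ratio is possible unless $\mathcal P=\mathcal{NP}$ (Theorem 4).
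- ii. *How much time does the single-path rule cost?* Let $T$ be the optimal time without the rule, and let $\sigma$ be the largest supply divided by the smallest capacity. We show that single paths achieve both $O(T+\sigma\log\log k)$ and $O(\rho(k))\max\{T,\sigma\}$. Both bounds are tight for directed networks (Corollary 1).

The upper bounds follow from a rounding theorem for static flows with a common length bound (Theorem 1).

Section II fixes the notation and gives a static relaxation. Section III proves the rounding theorem, and Section IV applies it to evacuation. Section V constructs the worst-case networks. Section VI proves the hardness result, and Section VII lists the remaining questions.

## II. PRELIMINARIES

Logarithms have base two. In asymptotic bounds, $k$ stands for $\max\{k,16\}$. All input numbers are rational.

### A. Directed graph

Let $D=(V,A)$ be a directed graph with $n=|V|$. We write $e=vw$ for an arc from $v$ to $w$. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$. Paths do not repeat vertices. The graph has a sink $s$, which has no leaving arc and can be reached from every vertex.

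A *unit flow from $v$* is a convex combination of incidence vectors of paths from $v$ to $s$. For $x,y\in\mathbb R^A$, let $x\cdot y=\sum_{e}x(e)y(e)$.

### B. Dynamic network

A dynamic network $\mathcal N=(D,c,\tau,b,s)$ has capacities $c(e)>0$, transit times $\tau(e)\in\mathbb Z_+$ and supplies $b(v)\ge0$, with $b(s)=0$. The *length* of a path $P$ is $\tau(P)=\sum_{e\in P}\tau(e)$. The vertices in $S=\{v:b(v)>0\}$ are the *sources*. We put $k=|S|\geq1$ and
$$\sigma=\max_v b(v)\big/\min_e c(e).$$

A *dynamic flow* specifies the amount $f_v(e,\theta)\ge0$ of the supply of $v\in S$ that enters $e$ at step $\theta\in\mathbb Z_+$. This amount reaches the head of $e$ at step $\theta+\tau(e)$. The flow *evacuates in time $T$* if the following conditions hold.

**Capacity constraint:** $\sum_{v\in S}f_v(e,\theta)\le c(e)$ for all $e$ and $\theta$.

**Flow conservation:** For all $v\in S$, $w\in V$ and $\Theta\in\mathbb Z_+$,
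$$\sum_{e\in\delta^+(w)}\sum_{\theta=0}^{\Theta}f_v(e,\theta)-\sum_{e\in\delta^-(w)}\sum_{\theta=0}^{\Theta-\tau(e)}f_v(e,\theta)\le\begin{cases}b(v),&w=v,\\0,&w\ne v.\end{cases}$$

**Demand constraint:** All supplies reach $s$ during the steps $0,\dots,T-1$.

Let $T_{\rm EP}$ be the least such $T$. The evacuation path problem adds one condition.

**Path constraint:** For each $v\in S$ there is a path $P_v$ from $v$ to $s$ outside which $f_v$ vanishes.

Let $T_{\rm EPP}$ be the least $T$ under all four conditions. The objective in [9] is the index $T-1$ of the last step. We count the steps so that ratios are always defined. When the optimal index is positive, this changes ratios by a factor of at most two.

### C. Static relaxation

The following two lemmas are the standard passage between dynamic flows and static length-bounded flows; see Fleischer and Skutella [4]. For a choice of paths $(P_v)_{v\in S}$, define
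$$\mathrm{dil}=\max_{v}\tau(P_v),\qquad \mathrm{cong}=\max_e\frac1{c(e)}\sum_{v:\,e\in P_v}b(v).$$

**Lemma 1** The least evacuation time along given paths lies between $\max\{\mathrm{dil},\mathrm{cong}\}$ and $\mathrm{dil}+\lceil\mathrm{cong}\rceil$. The upper bound is achieved without waiting at intermediate vertices.

*Proof:* In $T$ steps an arc $e$ admits at most $Tc(e)$, and the supply of $v$ cannot arrive before step $\tau(P_v)$. This gives the lower bound. For the upper bound, let $W=\lceil\mathrm{cong}\rceil$. Each source $v$ releases $b(v)/W$ at each of the steps $0,\dots,W-1$, and released flow never waits. The amount entering $e$ in one step is then at most $c(e)$. ■

For a positive integer $T$, let $\mathrm{LP}(T)$ ask for unit flows $x_v$ from the sources $v\in S$ such that
$$\tau\cdot x_v\le T\quad(v\in S),\qquad \sum_{v\in S}b(v)x_v(e)\le Tc(e)\quad(e\in A),\tag{1}$$
$$x_v(e)=0\quad\text{whenever } b(v)>Tc(e).\tag{2}$$
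This system can be solved in polynomial time: solve the linear program in arc variables and discard cycles. Its feasibility is monotone in $T$.

**Lemma 2** $\mathrm{LP}(T_{\rm EPP})$ is feasible, and (1) is feasible for $T=T_{\rm EP}$.

*Proof:* For the first claim, take the incidence vectors of optimal paths and use Lemma 1. For the second, decompose each $f_v$ of an optimal dynamic flow into paths of the time-expanded network [5]. Project these paths to $D$, remove cycles, and divide their weights by $b(v)$. All resulting paths have length less than $T_{\rm EP}$, and the total amount that uses $e$ is at most $T_{\rm EP}\,c(e)$. ■

## III. ROUNDING WITH A COMMON LENGTH BOUND

For an integer $K\ge2$, let
$$J=\lceil\log(4k)\rceil,\qquad h=h(k,K)=\left\lceil\frac{\log J}{\log K}\right\rceil=O\!\left(1+\frac{\log\log k}{\log K}\right).$$

**Theorem 1** Let $L>0$, and let $x_v$ $(v\in S)$ be unit flows to the sink with $\tau\cdot x_v\le L$. Put $b_e=\max\{b(v):x_v(e)>0\}$, with $b_e=0$ if there is no such $v$. For any integer $K\ge2$, one can find in deterministic polynomial time paths $P_v$ from $v$ to $s$ such that $\tau(P_v)\le KL$ for all $v\in S$, and
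$$\sum_{v:\,e\in P_v}b(v)\le256\sum_{v\in S}b(v)x_v(e)+200\,h\,b_e\qquad(e\in A).$$

We scale the lengths so that $L=1$. Until the end of the proof we ignore the supplies, and we write $x=\sum_vx_v$.

Flow integrality would round $x$ with almost no increase in load. However, a rounded path may combine pieces of many fractional paths and become long. We therefore build a network $H$ from copies of $D$, called *layers*. Every path of $H$ to the sink will be short, and every arc of $D$ will have only $O(h)$ copies in $H$. It then suffices to find a fractional flow in $H$ and round each copy separately. Rounding through copies is familiar from Shmoys and Tardos [13].

The network $H$ depends on *tolls* on the arcs, and each layer gives the tolls a different weight. If $H$ has no suitable flow, we raise the tolls, in the spirit of an ascending auction [1]. The main task is to define $H$ so that each increase makes measurable progress.

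### A. Layers

Let $B=\min\{K,J\}$. Number the nodes of the complete ordered $B$-ary tree of height $h$ by $0,1,\dots,N-1$ in preorder. Since $J\le B^h\le J^2$, we have $J<N\le2J^2$. These numbers are the layers, and $N$ is a dummy layer. For $0<j<N$, define two neighbors of $j$.

- $j^-$ is the preceding sibling of $j$, or the parent of $j$ if $j$ is a first child.
- $j^+$ is the first number after all descendants of the parent of $j$.

We also put $0^+=N$. Thus $j^-<j<j^+\le N$. Starting from any $j<N$, the map $j\mapsto j^-$ reaches $0$ in at most $Bh$ steps.

The *processing order* begins with $N$ and then lists the tree by increasing depth, and from left to right within a depth. When we come to a layer $0<j<N$, both $j^-$ and $j^+$ have been processed, and no number strictly between them has.

For example, if $B=h=2$, the order is $7,0,1,4,2,3,5,6$. The pairs $(j^-,j^+)$ for the last six layers are $(0,7)$, $(1,7)$, $(1,4)$, $(2,4)$, $(4,7)$ and $(5,7)$.

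Define
$$\lambda_j=2^{-j}\ \ (j\le N),\qquad \mu_j=\lambda_j-\lambda_{j^+}\ \ (j<N),\qquad\kappa_j=\frac{\lambda_j-\lambda_{j^+}}{\lambda_{j^-}-\lambda_{j^+}}\ \ (0<j<N).$$
Then
$$\lambda_j/2\le\mu_j\le\lambda_j,\qquad0<\kappa_j\le1/2,\qquad\kappa_j\mu_{j^-}\ge\mu_j.\tag{3}$$
The last inequality holds because $(j^-)^+\ge j^+$.

### B. Potentials

Let $\Delta=1/(8h)$ and $\eta=\min\{\Delta,1/(4n)\}$. Given tolls $y\in\mathbb R_+^A$, define the cost of an arc in layer $j$ by
$$\ell_j(e)=\tau(e)+\eta+\eta\lambda_jy(e).$$
Let $\mathrm{dist}_j$ be the distance with respect to $\ell_j$. By the choice of $\kappa_j$,
$$\ell_j=\kappa_j\ell_{j^-}+(1-\kappa_j)\ell_{j^+}\qquad(0<j<N).\tag{4}$$

We define potentials $p_j:V\to\mathbb R$ in the processing order. Put $p_N=0$. For $j<N$, put
$$p_j(v)=\min_{w\in V}\{\mathrm{dist}_j(v,w)+g_j(w)\},\tag{5}$$
where $g_j(w)$ is the price of leaving layer $j$ at $w$. For layer $0$, let $g_0(s)=0$ and $g_0(w)=\infty$ for $w\ne s$. For $0<j<N$, let
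$$q_j(w)=\kappa_jp_{j^-}(w)+(1-\kappa_j)p_{j^+}(w),$$
$$g_j(w)=\begin{cases}\max\{q_j(w),\ p_{j^-}(w)-\Delta\},&\text{if }p_{j^-}(w)\le3/2,\\ \infty,&\text{otherwise.}\end{cases}\tag{6}$$
The discount $\Delta$ encourages flow to move from layer $j$ to layer $j^-$, so that few layers are in use at a vertex. The floor $q_j$ keeps the potentials in order. It also passes a fixed share of any increase of $p_{j^-}$ on to layer $j$.

**Lemma 3** The potentials have the following properties.

- (P1) $p_j$ is finite and nonnegative, $p_j(s)=0$, and $p_j(v)\le\ell_j(e)+p_j(w)$ for every arc $e=vw$.
- (P2) $q_j\le p_j\le g_j$ for $0<j<N$.
- (P3) If $i<j$ and $p_i(v)\le3/2$, then $p_j(v)\le p_i(v)$.
- (P4) All values $p_j(v)$, $q_j(v)$ and $g_j(v)$ are nondecreasing in $y$.

*Proof:* We use induction in the processing order. The claims are clear for the layers $N$ and $0$. Let $0<j<N$. Property (P4) follows from (5) and (6). The arc inequality in (P1) and the inequality $p_j\le g_j$ follow from (5).

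By (4) and induction, $q_j(v)\le\ell_j(e)+q_j(w)$ for every arc $e=vw$. Hence, for all $v,w\in V$,
$$q_j(v)\le\mathrm{dist}_j(v,w)+q_j(w)\le\mathrm{dist}_j(v,w)+g_j(w).$$
This proves (P2). Since $q_j\ge0$ and $g_j(s)=0$, the rest of (P1) follows.

For (P3), it suffices to check the two new consecutive pairs $(j^-,j)$ and $(j,j^+)$. If $p_{j^-}(v)\le3/2$, then $p_{j^+}(v)\le p_{j^-}(v)$ by induction, and so $p_j(v)\le g_j(v)\le p_{j^-}(v)$.

Now suppose that $p_j(v)\le3/2$. If $p_{j^+}(v)>q_j(v)$, then $p_{j^-}(v)<q_j(v)\le3/2$. Induction gives $p_{j^+}(v)\le p_{j^-}(v)<q_j(v)$, a contradiction. Thus $p_{j^+}(v)\le q_j(v)\le p_j(v)$. ■

### C. Layered network

The *nodes* of $H=H(y)$ are the pairs $(v,j)$ with $j<N$ and $p_j(v)\le3/2$. Its sink is $(s,0)$. A node $(v,j)$ is *active* if $j=0$ or $g_j(v)>q_j(v)$. There are two kinds of arcs.

- A *copy* of $e=vw$ goes from an active node $(v,j)$ to $(w,j)$ if $\tau(e)+p_j(w)\le p_j(v)$. This inequality ensures that $(w,j)$ is a node.
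- A *switch arc* goes from $(v,j)$ to $(v,j^-)$ if $j>0$, both pairs are nodes, and $p_{j^-}(v)\le p_j(v)+2\Delta$.

At an inactive node, (P2) gives $q_j(v)=p_j(v)=g_j(v)$. By (6), such a node has a leaving switch arc.

**Lemma 4** (a) Every path in $H$ ending at $(s,0)$ projects to a walk in $D$ of length at most $K$. (b) Every arc of $D$ has at most $50h$ copies in $H$.

*Proof:* (a) The potential is at most $3/2$ at the first node and is $0$ at the last. It falls by at least $\tau(e)$ along a copy of $e$. It rises by at most $2\Delta$ along each of at most $Bh$ switch arcs. Hence the length is at most $3/2+2\Delta Bh\le3/2+K/4\le K$.

(b) Fix $v$ and abbreviate $p_j(v)$, $q_j(v)$, $g_j(v)$ to $p_j$, $q_j$, $g_j$. We count the active nodes $(v,j)$ with $j>0$. Let $i_0$ be the least index with $p_{i_0}\le3/2$. By (P3),
$$3/2\ge p_{i_0}\ge p_{i_0+1}\ge\dots\ge p_N=0.\tag{7}$$

First consider the nodes with $j^-<i_0\le j$. For layers $j$ of the same depth, the intervals $(j^-,j]$ are disjoint. Hence there are at most $h$ such nodes.

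Next consider an active node with $i:=j^-\ge i_0$. Since $g_j>q_j$, we have $p_j\le g_j=p_i-\Delta$. We claim that
$$p_{i+1}\le p_i-\Delta/2.\tag{8}$$
This is clear if $j=i+1$. Otherwise $i$ is the preceding sibling of $j$, and $i+1$ is the first child of $i$. Then $(i+1)^-=i$ and $(i+1)^+=j$, so
$$q_{i+1}=p_i-(1-\kappa_{i+1})(p_i-p_j)\le p_i-\Delta/2.$$
Therefore $p_{i+1}\le g_{i+1}\le p_i-\Delta/2$, which proves (8).

By (7), at most $3/\Delta=24h$ indices $i\ge i_0$ satisfy (8). Each index $i$ equals $j^-$ for at most two layers $j$, namely its first child and its next sibling. Including layer $0$, the number of active nodes at $v$ is at most $1+h+48h\le50h$. ■

### D. Raising the tolls

The *level* $j(v)$ of a source $v$ is the least $j$ with $p_j(v)\le3/2$. Lemma 6 will show that levels stay below $N$, so that $(v,j(v))$ is always a node.

We begin with $y=0$. In each *round* we construct $H(y)$ and solve the following linear feasibility problem.

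> Send one unit from each node $(v,j(v))$, $v\in S$, to $(s,0)$ in $H(y)$, so that the total flow on the copies of each arc $e$ is at most $128x(e)$. Switch arcs have unlimited capacity.

If the problem is feasible, we stop. Otherwise Farkas' lemma gives $z\in\mathbb R_+^A$ and a function $\pi$ on the nodes such that $\pi(s,0)=0$ and
$$\begin{aligned}\pi(v,j)&\le z(e)+\pi(w,j)&&\text{for each copy of }e=vw,\\ \pi(v,j)&\le\pi(v,j^-)&&\text{for each switch arc},\end{aligned}\tag{9}$$
$$\sum_{v\in S}\pi(v,j(v))>128\,z\cdot x.\tag{10}$$
Let $\pi^*=\max_{v\in S}\pi(v,j(v))$, which is positive. We truncate $\pi$ to the interval $[0,\pi^*]$ and then divide both $\pi$ and $z$ by $\pi^*$. This preserves (9) and (10). Now $0\le\pi\le1$, and the left side of (10) is at least one. We replace $y$ by $y+z$ and start the next round.

**Lemma 5** Let primes denote the values after the update. Every node $(v,j)$ of $H(y)$ satisfies
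$$p'_j(v)\ge p_j(v)+\eta\mu_j\pi(v,j).\tag{11}$$

*Proof:* We use induction in the processing order. Fix $j$. We first show that every node $(v,j)$ satisfies
$$g'_j(v)\ge p_j(v)+\eta\mu_j\pi(v,j).\tag{12}$$
For $j=0$, either $g'_0(v)=\infty$, or $v=s$ and both sides vanish. Let $j>0$. If no switch arc leaves $(v,j)$, then (6) gives $g_j(v)>p_j(v)+\Delta\ge p_j(v)+\eta$, and (12) follows from (P4).

If a switch arc leaves $(v,j)$, then (9) and induction show that $p_{j^-}(v)$ increases by at least $\eta\mu_{j^-}\pi(v,j)$. By (3) and (P4), both $p_{j^-}(v)-\Delta$ and $q_j(v)$ increase by at least $\eta\mu_j\pi(v,j)$. Since $g_j(v)\ge p_j(v)$, this proves (12).

The last case also proves (11) for every inactive node. Indeed, such a node has a switch arc, $p_j(v)=q_j(v)$, and $p'_j(v)\ge q'_j(v)$.

Suppose now that (11) fails in layer $j$. Choose a violating node $(v,j)$ with $p'_j(v)$ minimum. This node is active, and $p'_j(v)<g'_j(v)$ by (12). By (5), some arc $e=vw$ satisfies $p'_j(v)=\ell'_j(e)+p'_j(w)$. If $H(y)$ has no copy of $e$ in layer $j$, then
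$$p'_j(v)\ge\eta+\tau(e)+p_j(w)>p_j(v)+\eta,$$
which is a contradiction. If the copy exists, then $(w,j)$ is a node. It satisfies (11), because $p'_j(w)<p'_j(v)$. Using (P1), (3) and (9), we obtain
$$p'_j(v)\ge\ell_j(e)+\eta\lambda_jz(e)+p_j(w)+\eta\mu_j\pi(w,j)\ge p_j(v)+\eta\mu_j\pi(v,j).$$
This is again a contradiction. ■

**Lemma 6** At the start of every round, $\sum_{v\in S}2^{j(v)}\le2k$. In particular, $j(v)<N$ for all $v\in S$. The procedure stops after at most $16k/\eta$ updates.

*Proof:* We use induction on the rounds, so we may assume that all earlier rounds were well defined. At each update, charge $\pi(v,j(v))$ to the source $v$. Let $\mathrm{ch}(v)$ be its total charge so far, and let $Z=\sum_v2^{j(v)}$.

Consider the updates during which $v$ has a fixed level $j$. By Lemma 5 and (3), each unit of charge raises $p_j(v)$ by at least $\eta2^{-j-1}$. Before the last of these updates we still have $p_j(v)\le3/2$. Hence their total charge is at most $3\cdot2^j/\eta+1\le4\cdot2^j/\eta$. Levels never decrease by (P4), so $\mathrm{ch}(v)\le8\cdot2^{j(v)}/\eta$. Summing (10) over the updates gives
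$$128\,y\cdot x\le\sum_v\mathrm{ch}(v)\le8Z/\eta.\tag{13}$$

On the other hand, suppose that $j=j(v)\ge1$. By (P1), $p_{j-1}(v)$ is at most the $\ell_{j-1}$-cost of any path from $v$ to $s$. Averaging over the paths of $x_v$ gives
$$\frac32<p_{j-1}(v)\le\ell_{j-1}\cdot x_v\le1+\frac14+\eta2^{1-j}\,y\cdot x_v.$$
Thus $2^{j}<8\eta\,y\cdot x_v$. Each source of level $0$ contributes $1$ to $Z$. Together with (13), this yields
$$Z\le k+8\eta\,y\cdot x\le k+Z/2.$$
Hence $Z\le2k$ and $j(v)\le\log(2k)<N$. Each update distributes a total charge of at least one, so (13) bounds the number of updates by $16k/\eta$. ■

### E. Proof of Theorem 1

*Proof:* The procedure takes polynomial time. Indeed, the number of rounds is polynomial by Lemma 6. Each linear program has coefficients in $\{0,\pm1\}$ and right-hand sides $0$, $1$ or $128x(e)$. Hence each $z$ can be chosen with an encoding length bounded by one polynomial in the input size. The tolls therefore have polynomial encoding length. So do the potentials, which come from $N$ shortest-path computations and convex combinations with $O(N)$-bit coefficients.

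Take the final flow in $H$ and round its arc values up to obtain integral capacities. By flow integrality, there are paths from the nodes $(v,j(v))$ to $(s,0)$ that respect these capacities. Project the paths to $D$ and remove cycles. By Lemma 4, the resulting paths $P_v$ have length at most $K$, and
$$|\{v:e\in P_v\}|\le128x(e)+50h.\tag{14}$$
Moreover, no path uses an arc with $x(e)=0$.

To take the supplies into account, we group them by powers of two, as in Kolliopoulos and Stein [10]. Apply the procedure separately to each nonempty class $S_i=\{v:2^{i-1}<b(v)\le2^i\}$, $i\in\mathbb Z$. By (14), this class puts a load of at most
$$256\sum_{v\in S_i}b(v)x_v(e)+50h\,2^i$$
on $e$. It uses $e$ only if $2^{i-1}<b_e$. The numbers $2^i$ with this property sum to at most $4b_e$. Summing over the classes proves the theorem. ■

## IV. APPROXIMATION OF THE EVACUATION PATH PROBLEM

**Theorem 2** For dynamic networks with a single sink and $k$ sources, the following hold.

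- (a) The evacuation path problem has a deterministic polynomial-time $O(\rho(k))$-approximation algorithm.
- (b) For any integer $K\ge2$, one can compute in polynomial time an evacuation that satisfies the path constraint and takes time at most
$$(K+257)\,T_{\rm EP}+200\,h(k,K)\,\sigma.\tag{15}$$

In both cases each source releases its supply at a constant rate, and no flow waits at an intermediate vertex.

*Proof:* (a) Find by binary search the least positive integer $T$ for which $\mathrm{LP}(T)$ is feasible. By Lemma 2, $T\le T_{\rm EPP}$. Apply Theorem 1 with $L=T$. Condition (2) gives $b_e\le Tc(e)$. Hence $\mathrm{dil}\le KT$ and $\mathrm{cong}\le(256+200h)T$. For $K=\max\{2,\lceil\sqrt{\log\log k}\,\rceil\}$ we have $K+h=O(\rho(k))$, and Lemma 1 completes the proof.

(b) Find the least positive integer $T$ for which (1) alone is feasible. Then $T\le T_{\rm EP}$. Since $b_e\le\sigma c(e)$, Theorem 1 gives $\mathrm{dil}\le KT$ and $\mathrm{cong}\le256T+200h\sigma$. Lemma 1 now gives (15). ■

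Some dependence on $\sigma$ is necessary in (b). If one source with supply $M$ is joined to $s$ by $M$ disjoint paths of unit capacity and zero length, then $T_{\rm EP}=1$ and $T_{\rm EPP}=\sigma=M$. The next section shows that the doubly logarithmic factor is also necessary.

## V. COST OF THE PATH CONSTRAINT

### A. Gadgets

A *gadget* is a directed graph with transit times and three special vertices: an *entrance* $\alpha$, an *end* $\beta$ and an *outlet* $\zeta$. It has a path from $\alpha$ to $\beta$ called the *spine*, and a set of vertices called *starts*. No arc of the gadget leaves $\beta$ or $\zeta$. We define gadgets of *order* $(r,d)$ recursively, for integers $r,d\ge0$.

If $r=0$ or $d=0$, the gadget is *basic*. It has the three vertices $\alpha,\beta,\zeta$ and one arc $\alpha\beta$ of transit time zero. If $d=0$, it has no start. Otherwise $\zeta$ is its only start.

Let $r,d\ge1$. Take a gadget $G'$ of order $(r-1,d)$, with special vertices $\alpha',\beta',\zeta'$. Take $M\ge1$ copies $G_1,\dots,G_M$ of a gadget $G''$ of order $(r-1,d-1)$, with special vertices $\alpha_i,\beta_i,\zeta_i$. Add a new outlet $\zeta$ and the following arcs:

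- $\zeta'\alpha_i$ and $\beta_i\zeta$ for every $i$, with transit time zero;
- $\zeta_i\zeta$ for every $i$, with transit time one;
- $\beta_i\alpha_{i+1}$ for $i<M$, and $\beta_M\alpha'$, with transit time zero.

The arcs of the third kind join the spines of $G_1,\dots,G_M,G'$, in this order, into the new spine. Thus $\alpha=\alpha_1$ and $\beta=\beta'$. The starts are those of $G',G_1,\dots,G_M$. We choose $M$ later.

A path that comes from $G'$ must either cross the whole spine of some $G_i$ or spend one unit of time to leave it early. The nesting of the spines resembles the nested intervals that Chuzhoy and Naor [2] used for machine minimization. Here a path can also follow the routes of other starts. We put $G'$ last on the spine so that these routes give no shortcut from $\alpha$ to $\beta$.

**Lemma 7** Let $G$ be a gadget of order $(r,d)$.

- (a) The spine is the only path from $\alpha$ to $\beta$.
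- (b) Suppose that each start is given a path to $\beta$ or $\zeta$. Then some arc of the spine lies on at least $d$ of these paths, or one of them ends at $\zeta$ and has length at least $r$.

*Proof:* Both claims are clear for basic gadgets. We proceed by induction.

(a) A path to $\beta$ cannot visit $\zeta$, and so it cannot visit any $\zeta_i$. By induction, it follows the spines of $G_1,\dots,G_M$ and enters $G'$. It cannot then visit $\zeta'$, since every arc leaving $\zeta'$ leads to a vertex already visited. Hence it follows the spine of $G'$.

(b) Assume that no arc of the spine lies on $d$ or more paths. Cut the paths of the starts of $G'$ at their first visit to $\beta'$ or $\zeta'$. By induction, one of these paths, say $P$, reaches $\zeta'$ with length at least $r-1$. It then enters some $G_i$ at $\alpha_i$ and stays there until it reaches $\zeta_i$ or $\beta_i$. In the first case it continues to $\zeta$ and has length at least $r$.

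In the second case, $P$ contains the spine of $G_i$ by (a). Since $P$ starts in $G'$, each arc of that spine lies on fewer than $d-1$ of the paths that start in $G_i$. Cut those paths at their first visit to $\beta_i$ or $\zeta_i$, and apply induction to $G_i$. One of them reaches $\zeta_i$ with length at least $r-1$, and hence reaches $\zeta$ with length at least $r$. ■

### B. Worst-case networks

**Theorem 3** For all integers $K,C\ge2$, there is a directed single-sink graph with transit times in $\{0,1\}$, at most $(6C)^{(3K)^C}$ vertices, and a set $S$ of sources with the following properties.

- (a) There are unit flows $x_v$ $(v\in S)$ on paths of length at most $C$ such that, for any choice of paths $P_v$ all shorter than $KC$, some arc $e$ with $\sum_vx_v(e)\le1$ lies on at least $C$ of the paths $P_v$.
- (b) If $K\le C$, there are capacities and supplies for which $\sigma\le K$, $T_{\rm EP}\le2C$, $\mathrm{LP}(C)$ is feasible, and $T_{\rm EPP}\ge KC$.

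*Proof:* Take $M=C\,|V(G')|$ at every step of the construction. We claim that, in a gadget of order $(r,d)$, the starts have unit flows to $\zeta$ on paths of length at most $d$, with total value at most $d/C$ on each arc of the spine.

This is clear for basic gadgets. In the recursive step, extend the flows of $G_i$ by the arc $\zeta_i\zeta$. Split each flow of $G'$ at $\zeta'$ into $M$ equal parts, and send the $i$-th part along the spine of $G_i$ and then along $\beta_i\zeta$. This adds no length to the flows of $G'$, and it adds at most $1/C$ to the load on the spine of $G_i$. The claim follows.

Let $n(r,d)$ be the number of vertices. It equals $3$ for basic gadgets, and otherwise
$$n(r,d)\le2C\,n(r-1,d)\,n(r-1,d-1).$$
Put $\Phi(r,d)=\sum_{i=0}^d\binom ri$. Pascal's rule and induction give $2C\,n(r,d)\le(6C)^{\Phi(r,d)}$. We use the gadget of order $(KC,C)$, for which the standard binomial estimate gives $\Phi(KC,C)\le(3K)^C$.

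Let $S$ be the set of starts, let $s=\zeta$, and delete the vertices that cannot reach $s$. Part (a) follows from the claim and Lemma 7.

For (b), give each source the supply $K$. Give the arcs of the spine capacity $1$, and give all other arcs capacity $k$. Then $\sigma\le K$, and the flows $x_v$ satisfy $\mathrm{LP}(C)$. If every source releases one unit per step along $x_v$, the evacuation takes time at most $K+C\le2C$. On the other hand, Lemma 7 shows that every choice of single paths has $\mathrm{dil}\ge KC$ or $\mathrm{cong}\ge KC$. By Lemma 1, $T_{\rm EPP}\ge KC$. ■

In these networks $C=\Omega(\log\log k/\log K)$. Part (a), with $K+1$ in place of $K$, therefore shows that the order $\log\log k/\log K$ of the additive term in Theorem 1 cannot be improved.

**Corollary 1** For directed single-sink dynamic networks with at most $k$ sources, the following hold.

- (a) $T_{\rm EPP}=O(T_{\rm EP}+\sigma\log\log k)$. This becomes false if $\log\log k$ is replaced by a function that is $o(\log\log k)$.
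- (b) The supremum of $T_{\rm EPP}/\max\{T_{\rm EP},\sigma\}$ is $\Theta(\rho(k))$.
- (c) The supremum of $T_{\rm EPP}/\min\{T:\mathrm{LP}(T)\text{ is feasible}\}$ is $\Theta(\rho(k))$.

*Proof:* The upper bound in (a) is (15) with $K=2$. The upper bound in (b) is (15) with the value of $K$ used in the proof of Theorem 2(a). That proof also gives the upper bound in (c).

For the lower bounds, let $k$ be large, and take the largest $C$ for which the size bound of Theorem 3 is at most $k$. For (a), fix an arbitrarily large constant $K$. Then $C=\Omega(\log\log k)$ and
$$T_{\rm EPP}\ge KC\ge(K/4)\,T_{\rm EP}+(C/2)\,\sigma.$$
For (b) and (c), take $K=C$. Then $C=\Omega(\rho(k))$, and both ratios are at least $C/2$. ■

## VI. INTRACTABILITY OF CONSTANT-FACTOR APPROXIMATION

**Theorem 4** For every fixed integer $C\ge2$, it is $\mathcal{NP}$-hard to distinguish directed single-sink networks with $T_{\rm EPP}\le2C$ from those with $T_{\rm EPP}\ge C^2$. This holds even if all sources have the same supply and all transit times are $0$ or $1$. Hence the evacuation path problem has no polynomial-time constant-factor approximation algorithm unless $\mathcal P=\mathcal{NP}$.

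We use many copies of one gadget and let each source choose among starts in several copies. In a "yes" instance, every copy receives only paths that do not interfere with each other. In a "no" instance, some copy receives a path at every start, so that Lemma 7 applies.

### A. Types of starts

We partition the starts of a gadget into *types*. The start of a basic gadget, if it exists, forms one type. In the recursive step, the types of $G'$ remain types, and the $M$ copies of each type of $G''$ are united into one type. The number of types depends only on the order $(r,d)$.

Fix an integer $\nu\ge1$. A gadget of order $(r,d)$ is *$W$-roomy* if the following holds for every type $Q$. Any list of at most $W|Q|^\nu$ starts in $Q$, with repetitions allowed, can be joined to $\zeta$ by paths of length at most $d$, no two of which share an arc of the spine.

**Lemma 8** For fixed $r$, $d$ and $\nu$, and any positive integer $W$, a $W$-roomy gadget of order $(r,d)$ can be constructed in time polynomial in $W$.

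*Proof:* Basic gadgets are $W$-roomy. In the recursive step, choose $G'$ to be $W$-roomy, put $M=W|V(G')|^\nu$, and choose $G''$ to be $WM^\nu$-roomy. The depth of the recursion is fixed, so the size is polynomial in $W$.

A list from a type of $G'$ has at most $M$ entries. Join them to $\zeta'$ within $G'$, and continue each path to $\zeta$ along the spine of a different $G_i$.

Now let $Q$ consist of the copies of a type $Q''$ of $G''$. A list from $Q$ has at most $WM^\nu|Q''|^\nu$ entries. Hence the entries in each $G_i$ can be joined to $\zeta_i$ by suitable paths of length at most $d-1$. Append the arc $\zeta_i\zeta$ to each of them. ■

### B. Transversals

A *transversal* of a family of sets is a set that meets every member. We reduce from the following $\mathcal{NP}$-complete problem [6, problem SP4].

| SET SPLITTING | |
|---|---|
| Instance | A nonempty family $E$ of nonempty subsets of a finite set $U_0$, each of size at most three. |
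| Question | Does $E$ have two disjoint transversals? |

A *$t$-system* consists of nonempty families $E_1,\dots,E_t$ of nonempty subsets of a finite set $U$. It is *separable* if the families have pairwise disjoint transversals $X_1,\dots,X_t$. It is *entangled* if every choice of transversals $X_1,\dots,X_t$ has a common element.

**Lemma 9** Fix $t\ge2$ and put $\nu=3^{t^2}$. It is $\mathcal{NP}$-hard to distinguish separable $t$-systems from entangled ones, even if all members of the families have size at most $\nu$.

*Proof:* Let $(E_i)$ and $(E'_i)$ be $t$-systems on $U$ and $U'$. Their *product* is the system on $U\times U'$ whose $i$-th family consists of all sets
$$\bigcup_{u\in F}\bigl(\{u\}\times F_u\bigr),\qquad F\in E_i,\quad F_u\in E'_i\ \ (u\in F).\tag{16}$$
If $X_i$ and $X'_i$ are transversals of $E_i$ and $E'_i$, then $X_i\times X'_i$ is a transversal of this family.

We show that the product of two entangled systems is entangled. Let $Z_1,\dots,Z_t$ be transversals in the product, and put $Z_i(u)=\{u':(u,u')\in Z_i\}$. Let $X_i$ be the set of those $u$ for which $Z_i(u)$ is a transversal of $E'_i$. If $X_i$ missed some $F\in E_i$, we could choose for each $u\in F$ a set $F_u\in E'_i$ disjoint from $Z_i(u)$. Then $Z_i$ would miss the set (16). Thus each $X_i$ is a transversal of $E_i$. The sets $X_i$ therefore have a common element $u$, and the sets $Z_i(u)$ have a common element $u'$. The pair $(u,u')$ lies in every $Z_i$.

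Now take an instance $(U_0,E)$ of SET SPLITTING. For each pair $i<i'$, form a $t$-system on $U_0$ in which the families $i$ and $i'$ equal $E$, and every other family consists of all singletons. Take the product of these $\binom t2$ systems. Its members have size at most $\nu$, and its size is polynomial because $t$ is fixed.

If the answer is "no", every factor is entangled, and so is the product. If the answer is "yes", then in the factor for $i<i'$ choose disjoint transversals for the families $i$ and $i'$, and choose $U_0$ for the others. The products of these choices are pairwise disjoint transversals. ■

### C. Proof of Theorem 4

*Proof:* Let $t\ge2$ be the number of types in a gadget of order $(C^2,C)$. Take a $t$-system $E_1,\dots,E_t$ on $U$ as in Lemma 9, and put $W=\max_i|E_i|$. By Lemma 8, construct a $W$-roomy gadget $G$ of order $(C^2,C)$, with types $Q_1,\dots,Q_t$.

Take a copy $G_u$ of $G$ for each $u\in U$, and identify their outlets to form the sink $s$. For each $i$, each $F\in E_i$, and each way to select one start of type $i$ in every $G_u$ with $u\in F$, create a new vertex. Give it supply $C$, and join it to the selected starts by arcs of transit time zero. We call it a source *of type $i$ belonging to $F$*. There are at most $W|Q_i|^\nu$ sources of type $i$, and no other vertex has a supply.

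Give the arcs of the spines capacity $1$, and give all other arcs capacity $k$. Delete the vertices that cannot reach $s$. The construction takes polynomial time.

Suppose that the system is separable, with pairwise disjoint transversals $X_1,\dots,X_t$. Send each source of type $i$ belonging to $F$ into a copy $G_u$ with $u\in F\cap X_i$. Each copy receives sources of at most one type. Since $G$ is $W$-roomy, the paths can be completed so that they have length at most $C$ and share no arc of a spine. Thus $\mathrm{dil}\le C$ and $\mathrm{cong}\le C$. By Lemma 1, $T_{\rm EPP}\le2C$.

Suppose that the system is entangled, and consider any choice of paths. Call a start *occupied* if it is the second vertex of a chosen path. Let $X_i$ be the set of those $u$ for which all starts of type $i$ in $G_u$ are occupied. If $X_i$ missed some $F\in E_i$, we could select an unoccupied start of type $i$ in each $G_u$ with $u\in F$. The source created for this selection must occupy one of them, which is a contradiction. Hence every $X_i$ is a transversal.

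It follows that some $u$ lies in all the sets $X_i$. Every start of $G_u$ is then occupied, and distinct starts are occupied by distinct paths. After its first arc, each of these paths stays in $G_u$ and ends at the outlet. By Lemma 7, either $C$ of them share an arc of capacity one, or one of them has length at least $C^2$. In both cases Lemma 1 gives an evacuation time of at least $C^2$. ■

## VII. CONCLUSION AND FUTURE WORK

We gave an $O(\log\log k/\log\log\log k)$-approximation algorithm for the evacuation path problem and ruled out every constant ratio unless $\mathcal P=\mathcal{NP}$. We also determined, up to constant factors, the worst-case cost of the path constraint in directed networks. In particular, one route per source costs only a constant factor whenever $\sigma\le T_{\rm EP}/\log\log k$. The constants in our bounds have not been optimized.

The exact approximation threshold remains open. By Corollary 1(c), an asymptotically better ratio would require a stronger lower bound on $T_{\rm EPP}$ than $\mathrm{LP}(T)$. Furthermore, our worst-case networks make essential use of directed cycles. We do not know whether a constant ratio is possible for acyclic networks, for undirected networks, or for the grid networks used in [9] to model city streets.
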